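# On the smoothness needed to regularize analytic ill-posed problems at almost every solution

Claude

*Autonomous unpublished manuscript*

### Abstract

We study Tikhonov regularization of $F(x)=y$ for an analytic operator $F$, without any tangential cone or range condition. The solution is drawn from a Gaussian measure. The a priori guess differs from it by an element of the Cameron–Martin space, whose norm defines the penalty. For almost every solution, a sufficiently small source condition with Hölder exponent $1/3<\nu\le 1/2$ gives the optimal convergence rate. If the derivative has widths $O(n^{-a})$ with $a\ge1/2$, the threshold $1/3$ becomes $1/(2a+2)$. No method can lower these thresholds for all such operators. The global minimizer of the Tikhonov functional is computed by $O(\log^3(1/\delta))$ fixed point steps, where $\delta$ is the noise level. In finite dimensions, the admissible distance between guess and solution depends, with high probability, only logarithmically on the condition number.

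**AMS Classification.** 65J15, 65J20, 65J22, 60G15, 44A12

## 1 Introduction

Let $x_*$ solve a nonlinear equation

$$F(x)=y \tag{1.1}$$

whose right hand side is known only through data $y^\delta$ in a Hilbert space $Y$, with

$$\|y^\delta-y\|\le\delta . \tag{1.2}$$

Given a guess $\bar x$ and a Hilbert space $X$, Tikhonov regularization approximates $x_*$ by a global minimizer $x_\alpha^\delta$ of

$$\Phi_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2,\qquad x\in\bar x+X . \tag{1.3}$$

One has to show that this minimizer is close to $x_*$, and that it can be found although $\Phi_\alpha$ is not convex.

For operators that are merely smooth, both are known under a source condition

$$\bar x-x_*=(A^*A)^\nu\omega,\qquad A=F'(x_*):X\to Y, \tag{1.4}$$

with $\nu\ge1/2$ and small $\omega$. The rate is due to Engl, Kunisch and Neubauer [10]. Ramlau computed the minimizer by continuation in $\alpha$, first with gradient steps [21] and then with fixed point iterations [22]; see also Kokurin [18]. Newton type methods reach the same range of exponents [4, 13], and Jin and Tautenhahn [13] name $\nu<1/2$ as an open problem.

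The results for smaller $\nu$ that we know of require more structure. Examples are the tangential cone condition [11], range invariance [14], or a variational source condition verified for the problem at hand [12]. Such conditions are hard to check in applications [17]. The same obstacle appears after discretization. There the guaranteed radius of convergence is a negative power of the stability constant [2, 9], and this constant can be exponentially large [23]. Global methods are available for particular PDE models [25].

We will see that $1/2$ cannot be lowered if every solution has to be treated, even for analytic $F$. Our aim is to find the exponent that is needed for *almost every* solution. All spaces are real and separable, and we assume the following.

I) $X$ is embedded in a Banach space $E$ with $\|h\|_E\le\|h\|$. The series $G=\sum_j\xi_je_j$, with an orthonormal basis $(e_j)$ of $X$ and independent standard normal $\xi_j$, converges almost surely in $E$. The solution has the law $\mathbb P$ of $x_0+\tau G$, where $x_0\in E$ and $\tau>0$.

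II) $D\subset E$ is a bounded Borel set of admissible solutions. $F$ extends holomorphically to the set $U$ of complex points at $E$-distance less than $1$ from $D$, and $\|F'(z)\|_{E\to Y}\le1$ on $U$.

III) The guess satisfies $\bar x-x_*\in X$.

If $F$ is holomorphic and bounded on some uniform complex neighborhood of $D$, the constants $1$ are obtained by rescaling the norms. In finite dimensions III is void, and I is the model of smoothed analysis [24]; a different smoothed model for optimization is studied in [8]. In infinite dimensions III is a real restriction, because $x_*-x_0\notin X$ almost surely. The guess must then contain the roughest part of the solution.

Under I–III we prove the following.

- For almost every $x_*\in D$, condition (1.4) with $1/3<\nu\le1/2$ and small $\omega$ gives the rate $O(\delta^{2\nu/(2\nu+1)})$. If the widths (2.4) of the derivative are $O(n^{-a})$, then $\nu>1/(2a+2)$ suffices (Theorem 10).
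- For each $a\ge1/2$ there is such an operator for which every method fails when $\nu<1/(2a+2)$ (Theorem 11).
- The reconstruction needs $O(\log^3(1/\delta))$ steps of the fixed point map of [22], and it follows the unique global minimizers of (1.3) (Theorem 9).
- In dimension $N$, outside a set of probability $\epsilon$, the radius of convergence is at least proportional to $\epsilon N^{-1}\log^{-5}(e/\sigma_{\min})$. Here $\sigma_{\min}>0$ is the smallest singular value of $A$ (Theorem 12). The classical smallness condition gives a radius proportional to $\sigma_{\min}$.

The exceptional set of solutions does not depend on the guess or on the noise. The results remain local, since $\bar x$ has to be close to $x_*$.

The main step is to show that the regularized inverse of $F'(z)$, which is trivially bounded for real $z$, stays bounded in a comparatively large complex ball around a typical solution. The proof draws on several known ideas. Gaussian rotations were used to bound derivatives of polynomials at random points by Kane [15] and by Kelley and Meka [16]. Our estimates in one variable are relatives of the Combes–Thomas bound [7] and of the weak type inequality of Loomis [19]. The view of least squares as projection onto a set of bounded curvature is that of Chavent [6], and high order predictors are standard in continuation methods [3].

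Section 2 fixes the notation. Section 3 contains the estimate at random solutions, and Section 4 applies it to the Tikhonov functional. The algorithm and the main theorems follow in Section 5. Section 6 treats examples, including Single Photon Emission Computed Tomography (SPECT).

## 2 Some notation and preliminary results

A subscript $c$ denotes complexification. On $E_c$ we use the norm $\sup_t\|h_1\cos t+h_2\sin t\|_E$ for $h_1+ih_2$. On complexified Hilbert spaces, $\langle\cdot,\cdot\rangle$ is the *bilinear* extension of the inner product, $B^T$ is the corresponding transpose, and $(\cdot\,|\,\cdot)$ is the Hermitian product. Unless stated otherwise, $F'(z)$ is restricted to $X_c$. In Sections 3–5, $c$ and $C$ denote positive absolute constants. For Gaussian measures we refer to [5]. We fix $m\ge\max\{1,\tau\}$ such that

$$\|x-x_0\|_E\le m\ \text{ on } D,\qquad \operatorname{Prob}(\tau\|G\|_E\le m)\ge3/4 .$$

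With $F_\alpha(x)=F'(x)^*F'(x)+\alpha I$, the map in formula (5.6) of [22] simplifies to the Gauss–Newton map

$$T_\alpha(x)=x-F_\alpha(x)^{-1}\big(F'(x)^*(F(x)-y^\delta)+\alpha(x-\bar x)\big). \tag{2.1}$$

We set $v=\bar x-x_*$ and

$$b(\alpha)=\|(I+A^*A/\alpha)^{-1/2}v\|,\qquad W_\alpha(z)=\Big(z-x_*,\ \frac{F(z)-y}{\sqrt\alpha}\Big).$$

The function $b$ is nondecreasing, $b(\alpha)/\sqrt\alpha$ is nonincreasing, and $b(\alpha)\le\|v\|\le\sqrt2\,b(1)$.

Let $P_\alpha$ be the orthogonal projection of $X\times Y$ onto the graph of $A/\sqrt\alpha$, and let $P_\alpha^\perp=I-P_\alpha$. The orthogonal complement of the graph consists of the vectors $(A^*k,-\sqrt\alpha\,k)$. Hence

$$\|P_\alpha^\perp(h,k/\sqrt\alpha)\|=\|(AA^*+\alpha)^{-1/2}(k-Ah)\| , \tag{2.2}$$

$$\|P_\alpha(v,0)\|=b(\alpha),\qquad P_\alpha^\perp(v,0)=(A^*\omega_\alpha,-\sqrt\alpha\,\omega_\alpha),\quad \omega_\alpha=(AA^*+\alpha)^{-1}Av . \tag{2.3}$$

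Numbers $\sigma_0,\sigma_1,\dots$ are called *widths* of the derivative if the following holds. For every $n$ and every holomorphic map $z$ from the unit disc into $U$, there are orthogonal projections $Q$ in $X_c$ and $\tilde Q$ in $Y_c$, of rank at most $n$, with

$$\|(I-\tilde Q)F'(z(\zeta))(I-Q)\|\le\sigma_n\qquad\text{for }|\zeta|\le1/2 . \tag{2.4}$$

In applications the projections are usually fixed. Given widths, we define for $0<\alpha\le1$

$$K(\alpha)=\min_{n\ge0}\Big(1+n+\frac{\sigma_n}{\sqrt\alpha}\Big),\qquad \ell(\alpha)=\log\frac e\alpha .$$

If $\sigma_n=O(n^{-a})$, then $K(\alpha)=O(\alpha^{-1/(2a+2)})$. The value $a=1/2$ is always available.

**Proposition 1** *Under I–II, the numbers $\sigma_n=2M/\sqrt{n+1}$ with $M^2=\mathbb E\|G\|_E^2<\infty$ are widths.*

Proof:
Write $F'(z(\zeta))=\sum_jB_j\zeta^j$. Cauchy's estimate gives $\|B_j\|_{E\to Y}\le1$, so the Hilbert–Schmidt norm on $X_c$ satisfies $\|B_j\|_{HS}^2=\mathbb E\|B_jG\|^2\le M^2$. Thus $H=\sum_j2^{-j}B_j^*B_j$ has trace at most $2M^2$. Let $Q$ project onto its $n$ leading eigenvectors. For $Qh=0$ and $|\zeta|\le1/2$,

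$$\|F'(z(\zeta))h\|^2\le\Big(\sum_j2^{-j}\|B_jh\|\Big)^2\le2(Hh\,|\,h)\le\frac{4M^2}{n+1}\|h\|^2 .$$

□

## 3 The regularized linearization near a random solution

On $X_c\times Y_c$ consider

$$S(z)=\begin{pmatrix}0&-F'(z)^T\\ F'(z)&0\end{pmatrix},\qquad \mathcal R_\alpha(z)=\big(I+S(z)/\sqrt\alpha\big)^{-1}.$$

For real $z$ the operator $S(z)$ is skew-adjoint, so $\|\mathcal R_\alpha(z)\|\le1$. The upper blocks of $\mathcal R_\alpha(z)$ are $\alpha F_\alpha(z)^{-1}$ and $\sqrt\alpha F_\alpha(z)^{-1}F'(z)^*$, whose bounds drive the contraction proof in [22]. For complex $z$, a Neumann series preserves such a bound only up to a distance of order $\sqrt\alpha$. We will reach the distance $1/K(\alpha)$, up to logarithms. Measures on the unit circle are normalized.

**Proposition 2** *Let $T$ be a contraction on a complex Hilbert space with $T^k\to0$ strongly, and let $\lambda\ge1$. Assume that $\|Tu\|^2\le(1-1/\lambda)\|u\|^2$ on a closed subspace of codimension at most $n$. Then $I-wT$ is invertible for $|w|\le1$, and $\|(I-wT)^{-1}\|\le5\lambda$ on the unit circle outside a set of measure at most $6n/\lambda$.*

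Proof:
Let $Q$ and $Q'$ be the spectral projections of $T^*T$ and $TT^*$ for the interval $(1-1/\lambda,1]$. Both have rank at most $n$. So $T$ is a strict contraction plus an operator of finite rank, and $I-wT$ is Fredholm of index zero. It is injective because $T^k\to0$. Let $R=R(w)$ be its inverse.

For $|w|=1$ and $u=Rf$ we have

$$\lambda^{-1}\|(I-Q)u\|^2\le\|u\|^2-\|Tu\|^2=\|u\|^2-\|u-f\|^2\le2\|u\|\|f\| .$$

Therefore $\|Rf\|\le\|QRf\|+2\lambda\|f\|$. In the same way $\|R^*f\|\le\|Q'R^*f\|+2\lambda\|f\|$. Together these give

$$\|R\|\le2\lambda+\|R^*Q\|\le4\lambda+\|H(w)\| ,$$

where $H(w)$ is the compression of $R(w)$ to the sum of the ranges of $Q$ and $Q'$.

The matrix $H$ has size at most $2n$, and $H(0)=I$. It satisfies $H+H^*\ge0$ on the closed disc, since $T$ is a contraction. Consequently $\log|\det(I+H/\lambda)|$ is harmonic there, and its mean over the circle is at most $2n/\lambda$. On the other hand $(I+H/\lambda)^*(I+H/\lambda)\ge I+H^*H/\lambda^2$, so

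$$\log|\det(I+H/\lambda)|\ge\tfrac12\log\big(1+\|H\|^2/\lambda^2\big).$$

Hence $\|H\|>\lambda$ holds on a set of measure at most $4n/(\lambda\log2)\le6n/\lambda$.

□

In the next estimate, $n$ directions of arbitrary size cost only a set of small measure.

**Proposition 3** *Let $L(w)=\sum_{|j|\le d}L_jw^j$, $d\ge1$, have bounded coefficients on a complex Hilbert space $Z$ and be skew-adjoint for $|w|=1$. Let $\Pi$ be an orthogonal projection of rank at most $n$ with*

$$\|(I-\Pi)L(w)(I-\Pi)\|\le\lambda-1\qquad\text{for }|w|=1 .$$

*Then, for all $w_0$ on the unit circle outside a set of measure at most $24dn/\lambda$,*

$$\|(I+L(w))^{-1}\|\le\sqrt2\qquad\text{for }|w-w_0|\le\frac1{160\,d\lambda}.$$

Proof:
The operator $(\mathcal Lu)(l)=\sum_jL_ju(l+j)$ on $\ell^2(\mathbb Z;Z)$ is skew-adjoint, so $\|(I+\mathcal L)^{-1}\|\le1$. Extend sequences on $\mathbb N_0$ by zero and set

$$\mathcal K=\{u\in\ell^2(\mathbb N_0;Z):((I+\mathcal L)u)(l)=0\text{ for all }l\ge d\}.$$

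The backward shift $(Vu)(l)=u(l+1)$ maps $\mathcal K$ into itself. From now on $V$ denotes its restriction to $\mathcal K$.

Split $u\in\mathcal K$ into its parts $u_-$ on $l<d$ and $u_+$ on $l\ge d$. Then

$$0=\operatorname{Re}((I+\mathcal L)u\,|\,u_+)=\|u_+\|^2+\operatorname{Re}(\mathcal Lu_-\,|\,u_+).$$

The last term involves only the values $u(l)$ with $l<2d$. Suppose that $\Pi u(l)=0$ for these $l$, which defines a subspace of codimension at most $2dn$. Then the last term has modulus at most $(\lambda-1)\sum_{l<2d}\|u(l)\|^2$, and we obtain

$$\|u\|^2\le\lambda\sum_{l<2d}\|u(l)\|^2=\lambda\big(\|u\|^2-\|V^{2d}u\|^2\big).$$

Thus Proposition 2 applies to $T=V^{2d}$. We have

$$(I-\bar w_0V)^{-1}=\Big(\sum_{j<2d}\bar w_0^{\,j}V^j\Big)(I-\bar w_0^{\,2d}T)^{-1},$$

so this operator has norm at most $10d\lambda$ outside a set of measure $12dn/\lambda$.

Take such a $w_0$, and let $|w|<1$ with $|w-w_0|\le1/(160d\lambda)$. By a Neumann series, $R=(I-\bar wV)^{-1}$ has norm at most $20d\lambda$. For $f\in\mathcal K$,

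$$\|(Rf)(0)\|^2=\|Rf\|^2-\|VRf\|^2\le\|Rf\|^2-\|Rf-f\|^2\le40d\lambda\|f\|^2 .$$

Given $h\in Z$, put $u(l)=w^lh$ for $l\ge0$. Then $(f\,|\,u)=((Rf)(0)\,|\,h)$. So the projection of $u$ onto $\mathcal K$ has squared norm at most

$$40d\lambda\|h\|^2=40d\lambda(1-|w|^2)\|u\|^2\le\tfrac12\|u\|^2 .$$

Next let $\rho(l)=w^l(I+L(w))h$ for $l\ge d$, and $\rho(l)=0$ otherwise. Subtracting from $u$ the restriction of $(I+\mathcal L)^{-1}\rho$ to $\mathbb N_0$ gives an element of $\mathcal K$. Therefore

$$\frac{\|h\|^2}{2(1-|w|^2)}\le\operatorname{dist}(u,\mathcal K)^2\le\|\rho\|^2\le\frac{\|(I+L(w))h\|^2}{1-|w|^2}.$$

Hence $I+L(w)$ is bounded below by $1/\sqrt2$. This also holds for $|w|=1$, where the operator is invertible. By the method of continuity it is invertible at all the points $w$ considered.

For $|w|>1$ we use $I+L(w)=(I-L(1/\bar w))^*$ and $|1/\bar w-w_0|\le|w-w_0|$, and apply the above to $-L$. This doubles the exceptional set.

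□

**Proposition 4** *Let $z$ be a holomorphic map from the unit disc into $U$ that is real on the real axis. Let $0<\alpha\le1$, $n\ge0$, $\lambda\ge2+\sigma_n/\sqrt\alpha$, and $s=c/(\ell(\alpha)\lambda)$. Then, for all $t\in[-1/4,1/4]$ outside a set of measure at most $Cn\ell(\alpha)/\lambda$, the inverse $\mathcal R_\alpha(z(\zeta))$ exists and has norm at most $2$ for $|\zeta-t|\le s$.*

Proof:
Substitute $\zeta=(w+1/w)/4$. The function $S(z(\zeta))/\sqrt\alpha$ of $w$ is holomorphic and bounded by $\alpha^{-1/2}$ on $1/3\le|w|\le3$. Truncate its Laurent series at a degree $d\le C\ell(\alpha)$ such that the error is at most $1/5$ on $1/2\le|w|\le2$.

The truncation $L$ is skew-adjoint on the unit circle, where $\zeta$ is real and $|\zeta|\le1/2$. By (2.4), it satisfies the hypothesis of Proposition 3 with $\Pi=Q\oplus\tilde Q$, of rank at most $2n$. Since $1/\sqrt2-1/5>1/2$, the bound $\sqrt2$ for the truncation gives the bound $2$ for the full function.

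Finally, the inverse substitution $w=2\zeta+i\sqrt{1-4\zeta^2}$ is bi-Lipschitz on $|\zeta|\le1/3$. So radii and measures change by absolute factors only.

□

We now pass from curves to balls.

**Theorem 5** *Assume I–II and let $0<\epsilon<1$. Put*

$$r(\alpha)=\frac{c\,\epsilon\,\tau}{m\,\ell(\alpha)^4K(\alpha)}\le1 . \tag{3.1}$$

*There is a Borel set $D_\epsilon\subset D$ with $\mathbb P(D\setminus D_\epsilon)\le\epsilon$ such that every $x_*\in D_\epsilon$ satisfies*

$$\|P_\alpha^\perp W_\alpha'(z)h\|\le\tfrac12\|W_\alpha'(z)h\| \tag{3.2}$$

*for all $0<\alpha\le1$, all $h\in X_c$, and all $z\in x_*+X_c$ with $\|z-x_*\|<r(\alpha)$.*

Proof:
First fix $\alpha$, and take $n,\lambda,s$ as in Proposition 4. For $x\in D$ let $a_k(x;h)=\mathcal R_\alpha^{(k)}(x)h^k/k!$ and

$$\gamma(x)=\sup\{\|a_k(x;h)\|^{1/k}:k\ge1,\ h\in X,\ \|h\|=1\}.$$

This function is lower semicontinuous. With $\gamma_0=32m/(\tau s)$ we claim that

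$$\mathbb P\{x\in D:\gamma(x)>\gamma_0\}\le Cn\ell(\alpha)/\lambda . \tag{3.3}$$

Let $x$ have law $\mathbb P$, and let $g$ be an independent copy of $\tau G$. Consider the curve

$$z_{x,g}(t)=x_0+(x-x_0)\cos t+g\sin t .$$

If $x\in D$, $\|g\|_E\le m$ and $|t|<t_1:=1/(2m)$, then $\|z_{x,g}(t)-x\|_E\le m(e^{|t|}-1)<1$. So the curve lies in $U$ for these complex $t$. Let $c_k(x,g)$ be the $k$-th Taylor coefficient of $\mathcal R_\alpha(z_{x,g}(t))$ at $t=0$. Define the event

$$\mathcal B=\{x\in D,\ \|g\|_E\le m,\ \|c_k(x,g)\|>(2/(st_1))^k\text{ for some }k\ge1\}.$$

For real $t$, the rotated pair $(z_{x,g}(t),z_{x,g}'(t))$ has the same law as $(x,g)$, and its curve is $z_{x,g}(t+\cdot)$. So $\operatorname{Prob}(\mathcal B)$ is the expected fraction of those $t\in[0,t_1/4]$ for which the rotated pair lies in $\mathcal B$. If there is such a value $t_0$, apply Proposition 4 to $\zeta\mapsto z_{x,g}(t_0+t_1\zeta)$. By Cauchy's estimate, every such value of $t$ corresponds to a point of the exceptional set. Hence $\operatorname{Prob}(\mathcal B)\le Cn\ell(\alpha)/\lambda$.

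Now fix $x\in D$ with $\gamma(x)>\gamma_0$. Choose $k$ and a unit vector $h\in X$ with $\|a_k(x;h)\|>\gamma_0^k$. Write $g=\tau\xi h+g'$, where $\xi$ is standard normal and independent of $g'$. As a function of $\xi$, the coefficient $c_k(x,g)$ is a polynomial of degree $k$ with leading coefficient $\tau^ka_k(x;h)$.

Apply a norming functional of this coefficient and take the real part. By Pólya's inequality [1], a real monic polynomial of degree $k$ has modulus at most $8^{-k}$ only on a set of length at most $1/2$. Thus, with probability at least $3/4$,

$$\|c_k(x,g)\|>(\tau\gamma_0/8)^k=(2/(st_1))^k .$$

Since also $\|g\|_E\le m$ with probability at least $3/4$, the conditional probability of $\mathcal B$ is at least $1/2$. This proves (3.3).

Suppose that $\gamma(x_*)\le\gamma_0$. Polarization gives $\|a_k(x_*;h)\|\le(\sqrt2e\gamma_0\|h\|)^k\le(4\gamma_0\|h\|)^k$ for complex $h$. For $\|z-x_*\|<1/(16\gamma_0)$ the Taylor series therefore converges. By the identity theorem its sum is the inverse $\mathcal R_\alpha(z)$, and

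$$\|\mathcal R_\alpha(z)-\mathcal R_\alpha(x_*)\|\le\sum_{k\ge1}4^{-k}=\tfrac13 .$$

Put $J=I+S(z)/\sqrt\alpha$, $\Sigma=\operatorname{diag}(I,-I)$ and $P(z)=\frac12J(I+\Sigma)J^{-1}$. This projection fixes $W_\alpha'(z)h=J(h,0)$, and $P(x_*)=P_\alpha$. From $J\Sigma=\Sigma(2I-J)$ we get

$$P(z)-P_\alpha=\Sigma\big(\mathcal R_\alpha(z)-\mathcal R_\alpha(x_*)\big).$$

So (3.2) holds at this $\alpha$ with the constant $1/3$. By (2.2), it then holds on the same ball for all parameters in $[\alpha/2,\alpha]$, with the constant $\sqrt2/3<1/2$.

It remains to take $\alpha=2^{-j}$ for $j\ge0$. Let $n$ attain the minimum in $K(\alpha)$, and let $\lambda=C_1K(\alpha)\ell(\alpha)^3/\epsilon$. For a large absolute constant $C_1$, the bounds (3.3) add up to at most $\epsilon$. The radius $1/(16\gamma_0)$ is at least $r(2^{-j})$, and $r$ is nondecreasing.

□

## 4 Tikhonov minimizers for small regularization parameters

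From now on $x_*\in D_\epsilon$, and III holds. Condition (3.2) says that the tangent spaces of the graph of $F/\sqrt\alpha$ stay close to a fixed subspace. We first show that only one sheet of this graph comes near $(x_*,y/\sqrt\alpha)$.

**Proposition 6** *Let $0<\alpha\le1$ and $r=r(\alpha)$. On the ball $\|\xi\|<r/2$ in the complexified range of $P_\alpha$ there is a holomorphic map $\psi_\alpha$, real for real $\xi$, with $\psi_\alpha(0)=x_*$ and*

$$W_\alpha(\psi_\alpha(\xi))=\xi+g(\xi),\quad P_\alpha g=0,\quad \|g'(\xi)\|\le\frac1{\sqrt3},\quad\|g(\xi)\|\le\frac{\|\xi\|^2}r .$$

*If $\|W_\alpha(z)\|\le r/4$, then $z=\psi_\alpha(P_\alpha W_\alpha(z))$. For every $z\in x_*+X_c$ in the domain of $F$,*

$$\|P_\alpha^\perp W_\alpha(z)\|\le4\|W_\alpha(z)\|^2/r . \tag{4.1}$$

Proof:
Let $\pi=P_\alpha W_\alpha$. On the ball $\|z-x_*\|<r$, (3.2) gives

$$\|\pi'(z)h\|\ge\tfrac{\sqrt3}2\|W_\alpha'(z)h\|\ge\tfrac{\sqrt3}2\|h\| .$$

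Since $\pi'(x_*)$ is invertible, so is $\pi'(z)$ throughout this ball. The solution of $\dot z=\pi'(z)^{-1}\xi$, $z(0)=x_*$, has speed less than $r/\sqrt3$. It therefore exists on $[0,1]$, and it satisfies $\pi(z(t))=t\xi$. Set $\psi_\alpha(\xi)=z(1)$, which is holomorphic in $\xi$. The bound for $g'$ follows from (3.2). Since $g(0)=0$ and $g'(0)=0$, the bound for $g$ follows from the Schwarz lemma.

Let $\|W_\alpha(z)\|\le r/4$. It suffices to find a curve from $x_*$ to $z$ whose image under $W_\alpha$ has length less than $r/2$. Indeed, such a curve stays in the ball where $\pi$ is a local homeomorphism, and its image under $\pi$ stays in the domain of $\psi_\alpha$. Uniqueness of lifts then gives $z=\psi_\alpha(\pi(z))$.

For $\alpha>1/2$ the segment will do, because its image has length at most $\sqrt3\|z-x_*\|$. For $\alpha\le1/2$ assume the assertion for $2\alpha$. We have $\|W_{2\alpha}(z)\|\le r(2\alpha)/4$, so $z=\psi_{2\alpha}(\xi)$ with $\|\xi\|\le r/4$. The image of $t\mapsto\psi_{2\alpha}(t\xi)$ under $W_\alpha$ has length at most $\sqrt2\,(2/\sqrt3)\|\xi\|<r/2$. Induction over dyadic intervals gives the assertion for all $\alpha$.

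For $\|W_\alpha(z)\|\le r/4$, estimate (4.1) now follows from the bound for $g$. For all other $z$ it is trivial.

□

Let $0<\delta\le1/2$. The closeness of the guess will be measured by

$$\kappa=\int_{\delta^2}^1\frac{b(\beta)}{r(\beta)}\,\frac{d\beta}\beta .$$

**Proposition 7** *For $2\delta^2\le\alpha\le1$ we have $b(\alpha)\le3\kappa r(\alpha)$ and $\|v\|\le3\kappa r(1)$. For all $z$ as in (4.1),*

$$|\langle P_\alpha^\perp(v,0),W_\alpha(z)\rangle|\le16\kappa\|W_\alpha(z)\|^2 . \tag{4.2}$$

Proof:
Integration over $[\alpha/2,\alpha]$ gives $\kappa\ge2^{-1/2}(\log2)\,b(\alpha)/r(\alpha)$. This yields the first two bounds.

By (2.3), the left hand side of (4.2) equals $|\langle\omega_\alpha,\Delta\rangle|$, where $\Delta=F(z)-y-A(z-x_*)$. For $\alpha\le\beta\le1$, (2.2) and (4.1) give

$$\|(AA^*+\beta)^{-1/2}\Delta\|\le4\|W_\alpha(z)\|^2/r(\beta).$$

Now write $\omega_\alpha=\omega_1+\int_\alpha^1(AA^*+\beta)^{-2}Av\,d\beta$. The spectral theorem gives

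$$\|(AA^*+1)^{1/2}\omega_1\|\le\|v\|,\qquad\|(AA^*+\beta)^{-3/2}Av\|\le b(\beta)/\beta .$$

Hence $|\langle\omega_\alpha,\Delta\rangle|\le4\big(\|v\|/r(1)+\kappa\big)\|W_\alpha(z)\|^2$.

□

We call $\alpha$ *admissible* if $0<\alpha\le1$ and $\delta\le2\sqrt\alpha\,b(\alpha)$. If $\kappa\le1/12$, then $\|v\|\le1/4$, and every admissible $\alpha$ satisfies $\alpha\ge4\delta^2$.

**Theorem 8** *There are absolute constants $\theta,c_0,\kappa_0\in(0,1)$ such that the following holds if $\kappa\le\kappa_0$ and $\alpha$ is admissible.*

*i) For real $|t|<\theta/2$, the functional $\Phi_{\alpha e^t}$ has exactly one global minimizer. The map $t\mapsto x^\delta_{\alpha e^t}-x_*$ extends holomorphically to the disc $|t|<\theta/2$, where it is bounded by $1$.*

*ii) $\|W_\alpha(x_\alpha^\delta)\|\le\frac32\big(b(\alpha)+\delta/\sqrt\alpha\big)\le14\kappa$.*

*iii) If $\|x-x_\alpha^\delta\|\le c_0\alpha^3$, then $\|T_\alpha^k(x)-x_\alpha^\delta\|\le2^{-k}\sqrt{2/\alpha}\,\|x-x_\alpha^\delta\|$ for all $k$.*

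Proof:
Write $r=r(\alpha)$, $b=b(\alpha)$, $W=W_\alpha(z)=(W^X,W^Y)$ and $\eta=(y^\delta-y)/\sqrt\alpha$. Then $\|\eta\|\le2b\le6\kappa r$. Let $\theta\le1/8$. For complex $\lambda$ with $|\lambda-1|\le\theta$, set

$$\Psi_\lambda=\langle W,W\rangle+(\lambda-1)\langle W^Y,W^Y\rangle-2\langle(v,\lambda\eta),W\rangle .$$

For real $\lambda$ and $z$ this equals $(\lambda/\alpha)\big(\Phi_{\alpha/\lambda}(z)-\Phi_{\alpha/\lambda}(x_*)\big)$. If it is nonpositive, then (2.3) and (4.2) give

$$(1-\theta-32\kappa)\|W\|\le2(b+2\|\eta\|)\le30\kappa r .$$

For $\kappa\le\theta/60$ it follows that $\|W\|\le\theta r$. By Proposition 6, it is therefore enough to minimize over the points $z=\psi_\alpha(\xi)$ with $\|\xi\|\le\theta r$.

In these coordinates $\Psi_\lambda=\langle\xi,\xi\rangle-2\langle\xi_\lambda,\xi\rangle+\rho_\lambda(\xi)$, where $\xi_\lambda=P_\alpha(v,\lambda\eta)$ and

$$\rho_\lambda=\langle g,g\rangle+(\lambda-1)\langle W^Y,W^Y\rangle-2\langle P_\alpha^\perp(v,0),W\rangle-2\lambda\langle(0,\eta),g\rangle .$$

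Propositions 6 and 7 give $|\rho_\lambda(\xi)|\le C(\theta+\kappa)\|\xi\|^2$ for complex $\|\xi\|\le2\theta r$. Thus $\nabla\rho_\lambda(0)=0$. By Cauchy's estimate we can fix $\theta$, and then $\kappa_0\le\theta/60$, such that $\|\rho_\lambda''\|\le1/10$ on $\|\xi\|\le\theta r$.

We have $\|\xi_\lambda\|\le15\kappa r\le\theta r/4$. So $\xi\mapsto\xi_\lambda-\frac12\nabla\rho_\lambda(\xi)$ maps this ball into itself, with Lipschitz constant $1/20$. Its fixed point $\xi(\lambda)$ is holomorphic in $\lambda$, as a uniform limit of the iterates. For real $\lambda$, the function $\Psi_\lambda$ is strongly convex on the real ball and $\xi(\lambda)$ is its stationary point. Taking $\lambda=e^{-t}$ proves i).

Assertion ii) follows from $\|\xi(1)\|\le\frac{20}{19}(b+\delta/\sqrt\alpha)$ and $\|W\|\le\frac2{\sqrt3}\|\xi\|$.

For iii), let $H$ be the Hessian of $\Phi_\alpha/2$ at $x_\alpha^\delta$. Let $B=F_\alpha(x_\alpha^\delta)$ and $|h|^2=\langle Bh,h\rangle$, so that $\sqrt\alpha\|h\|\le|h|\le\sqrt2\|h\|$. Write $h=\psi_\alpha'(\xi(1))\zeta$. Because the gradient vanishes at the minimizer,

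$$\frac{\langle Hh,h\rangle}{\alpha}=\tfrac12\Psi_1''(\zeta,\zeta)\in\big[\tfrac{19}{20},\tfrac{21}{20}\big]\|\zeta\|^2,\qquad\frac{|h|^2}\alpha=\|\zeta\|^2+\|g'\zeta\|^2\in\big[1,\tfrac43\big]\|\zeta\|^2 .$$

Hence $I-B^{-1}H$ has norm at most $3/10$ with respect to $|\cdot|$.

Within distance $1/2$ of $x_*$, the derivatives $F''$ and $F'''$ are bounded by absolute constants. In particular $\|F_\alpha(x_\alpha^\delta+h)^{-1}-B^{-1}\|\le C\|h\|/\alpha^2$ for $\|h\|\le1/4$. From (2.1) we obtain

$$|T_\alpha(x_\alpha^\delta+h)-x_\alpha^\delta|\le\tfrac3{10}|h|+C\alpha^{-2}\|h\|^2\le\tfrac3{10}|h|+C\alpha^{-3}|h|^2 .$$

For small $c_0$ this is at most $|h|/2$ whenever $|h|\le\sqrt2c_0\alpha^3$, and iii) follows.

□

## 5 A fixed point based algorithm for analytic operator equations

The neighborhood in Theorem 8 iii) is very small, so the previous minimizer alone is not a good enough starting value. But the path of minimizers is holomorphic in $\log\alpha$ on discs of fixed size. Extrapolation from several previous minimizers is therefore exponentially accurate. The algorithm is the following.

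- given $y^\delta$, $\delta$, $\bar x$
- if $\|y^\delta-F(\bar x)\|\le5\delta$, return $\bar x$
- let $p$ be the least integer with $2^{1-p}\le c_0\delta^6$, and let $q=\exp(-\theta/(16p))$
- for $k=0,1,2,\dots$
  - set $\alpha_k=q^k$
  - set $z_k=\bar x$ if $k<p$, and otherwise $z_k=\sum_{i=1}^p(-1)^{i+1}\binom pi\hat x_{k-i}$
  - compute $\hat x_k=T_{\alpha_k}^{2p}(z_k)$
  - if $\|y^\delta-F(\hat x_k)\|\le5\delta$, return $\hat x_k$

The output is denoted by $x^\delta$. The algorithm uses neither $K$ nor $\epsilon$, and it needs no information on the smoothness of $v$. Each application of $T_\alpha$ involves one linear system, which we assume to be solved exactly.

**Theorem 9** *Assume I–III. Let $x_*\in D_\epsilon$ and $0<\delta\le1/2$, and suppose that*

$$\int_{\delta^2}^1K(\beta)\,\ell(\beta)^4\,b(\beta)\,\frac{d\beta}\beta\le\frac{c\,\epsilon\,\tau}m . \tag{5.1}$$

*Then, for all data with (1.2), the algorithm stops after at most $C\log^3(1/\delta)$ fixed point steps. Every computed $\hat x_k$ lies within $\delta$ of the unique global minimizer of $\Phi_{\alpha_k}$, and*

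$$\|x^\delta-x_*\|\le10\inf_{\beta>0}\Big(b(\beta)+\frac\delta{\sqrt\beta}\Big). \tag{5.2}$$

Proof:
By (3.1), we may choose $c$ in (5.1) so that $\kappa\le\min\{\kappa_0,c_0/136,1/320\}$.

Suppose first that the algorithm does not return $\bar x$ at once. Then $5\delta<\|v\|+\delta$, so $\delta<b(1)$ and $\alpha_0$ is admissible. We show by induction that each $\alpha_k$ reached is admissible and that

$$\|\hat x_k-x_{\alpha_k}^\delta\|\le4^{-p}\le\delta . \tag{5.3}$$

Let $\alpha_k$ be admissible. If $k<p$, then $\alpha_k\ge1/2$ and $\|\bar x-x_{\alpha_k}^\delta\|\le17\kappa\le c_0\alpha_k^3$. So (5.3) follows from Theorem 8 iii).

If $k\ge p$, put $f(t)=x^\delta_{\alpha_ke^t}$. Theorem 8 i) gives $\|f^{(p)}(t)\|\le p!\,(4/\theta)^p$ on $[0,\theta/16]$. The $p$-th difference of $f$ with step $\theta/(16p)$ therefore has norm at most $4^{-p}$. Using (5.3) for the earlier indices, we obtain

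$$\|z_k-x_{\alpha_k}^\delta\|\le4^{-p}+2^p4^{-p}\le2^{1-p}\le c_0\alpha_k^3 .$$

After $2p$ steps the error is at most $4^{-p}\delta^{-1}2^{1-p}\le4^{-p}$, which is (5.3).

If the algorithm does not stop at $\hat x_k$, then Theorem 8 ii) and (5.3) give

$$5\delta<2\delta+\tfrac32\big(\sqrt{\alpha_k}\,b(\alpha_k)+\delta\big).$$

So $\delta<\sqrt{\alpha_k}\,b(\alpha_k)$. The right hand side decreases by at most the factor $q\ge1/2$ in the next step, so $\alpha_{k+1}$ is admissible. Admissible parameters are at least $4\delta^2$. Hence there are at most $Cp\log(1/\delta)$ outer steps, and the bound on the work follows.

We turn to (5.2), and may assume $v\ne0$. Define $\beta_*$ by $\sqrt{\beta_*}\,b(\beta_*)=\delta$, and let $b_*=b(\beta_*)$. By monotonicity, the infimum in (5.2) is at least $b_*$. If $\beta_*>1$, then $\delta>b(1)$. In that case $\bar x$ is returned, and the error is at most $\sqrt2\,b_*$.

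Let $\beta_*\le1$, so that $\beta_*$ is admissible. Let $z=\bar x$ if $\bar x$ is returned at once, and let $z=x_{\alpha_k}^\delta$ for the final index $k$ otherwise. In both cases

$$\|F(z)-y\|\le7\delta,\qquad\|z-x_*\|^2\le2\langle v,z-x_*\rangle+4b_*^2 .$$

The second inequality is trivial for $z=\bar x$. For the minimizer it follows from $\Phi_{\alpha_k}(z)\le\Phi_{\alpha_k}(x_*)$ and $\delta/\sqrt{\alpha_k}\le2b_*$. The latter holds by admissibility if $\alpha_k\le\beta_*$, and by the definition of $\beta_*$ otherwise.

With $u=\|W_{\beta_*}(z)\|$, (2.3) and (4.2) now give

$$u^2\le2b_*u+32\kappa u^2+53b_*^2 .$$

Thus $u\le9b_*$. Since $\|x^\delta-z\|\le\delta\le b_*$, estimate (5.2) follows.

□

**Theorem 10** *Assume I–II. Let $\sigma_n=O(n^{-a})$ be widths of the derivative, and let*

$$\frac1{2a+2}<\nu\le\frac12 .$$

*Then for $\mathbb P$-almost every $x_*\in D$ there is $\varrho>0$ with the following property. If (1.4) holds with $\|\omega\|\le\varrho$, then the conclusions of Theorem 9 hold for all $0<\delta\le1/2$, and*

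$$\|x^\delta-x_*\|\le20\,\|\omega\|^{1/(2\nu+1)}\,\delta^{2\nu/(2\nu+1)} .$$

*In particular, this is true for $1/3<\nu\le1/2$ and every operator satisfying I–II.*

Proof:
Almost every $x_*\in D$ belongs to some $D_\epsilon$. Condition (1.4) gives $b(\beta)\le\beta^\nu\|\omega\|$. Since $K(\beta)=O(\beta^{-1/(2a+2)})$, the integral in (5.1) is at most a multiple of $\|\omega\|$ that does not depend on $\delta$. Now use (5.2) with $\beta=(\delta/\|\omega\|)^{2/(2\nu+1)}$. The last assertion follows from Proposition 1.

□

This is the optimal order of the linear theory. Below the threshold, not even exact data suffice.

**Theorem 11** *For every $a\ge1/2$ there is a problem with I–II, $\mathbb P(D)>0$ and widths $O(n^{-a})$ such that the following holds for $0<\nu<1/(2a+2)$. Consider any method that maps $(\bar x,y)$ to a point of $E$. Call $x_*$ recovered if there is $\varrho>0$ such that the method returns $x_*$ from exact data whenever (1.4) holds with $\|\omega\|\le\varrho$. Then every Borel set of recovered solutions has probability zero.*

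Proof:
Let $X=Y=\ell^2$, $x_0=0$ and $\tau=1$. Let $E$ be the space of sequences with $x_j/\log(ej)\to0$, normed by $\sup_j|x_j|/\log(ej)$. Let $D$ be a ball of radius $m$ about $0$, and set

$$F(x)_j=\tfrac12\,d_jx_j^2,\qquad d_j=d_0\,j^{-a}\log^{-3}(ej).$$

Since $\sum_jj^{-2a}\log^{-2}(ej)<\infty$, condition II holds for small $d_0>0$. The coordinate projections give widths $O(n^{-a})$.

Write $x_*=(\xi_j)$. Almost surely no $\xi_j$ vanishes, and by the Borel–Cantelli lemma $|\xi_j|\le1/j$ for infinitely many $j$. Along these indices

$$w_j:=|\xi_j|^{1-2\nu}d_j^{-2\nu}=O\big(j^{(2a+2)\nu-1}\log^{6\nu}(ej)\big)\to0 .$$

Condition on all the moduli $|\xi_j|$, which fixes $y$. Choose $j_1<j_2<\dots$ among these indices with $\sum_iw_{j_i}^2<\infty$, and condition also on the signs of all the other coordinates.

Let $\bar x^{(k)}$ be $x_*$ with the coordinates $j_i$, $i>k$, replaced by zero. Since $A=\operatorname{diag}(d_j\xi_j)$, this guess satisfies (1.4) with $\|\omega\|^2=\sum_{i>k}w_{j_i}^2$, which tends to zero. So a recovered $x_*$ is the output for some $(\bar x^{(k)},y)$.

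Under our conditioning, $\bar x^{(k)}$ takes only $2^k$ values. Hence only countably many of the remaining possibilities for $x_*$ are recovered. Their conditional law has no atoms, and Fubini's theorem completes the proof.

□

The same operator shows that $1/2$ cannot be lowered for *all* solutions. Take a solution whose coordinates are nonzero and decay exponentially. Then $w_j\to0$ for every $\nu<1/2$. Changing the sign of one coordinate gives a second solution, and both satisfy (1.4) with the same guess and an arbitrarily small source element. The endpoint $\nu=1/(2a+2)$ is not decided by Theorems 10 and 11.

We finish with the discretized case. If $\dim X=N$, we use the widths $\sigma_n=1$ for $n<N$ and $\sigma_n=0$ for $n\ge N$, so that $K\le N+1$.

**Theorem 12** *Assume I–II with $\dim E=\dim X=N$, and let $x_*\in D_\epsilon$. Suppose that $A$ is injective with smallest singular value $\sigma_{\min}$, and that*

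$$\|\bar x-x_*\|\le\frac{c\,\epsilon\,\tau}{m\,N\log^5(e/\sigma_{\min})}. \tag{5.4}$$

*Then the conclusions of Theorem 9 hold for all $0<\delta\le1/2$, and $\|x^\delta-x_*\|\le30\,\delta/\sigma_{\min}$. For arbitrary $A$, the conclusions of Theorem 9 hold if (5.4) is satisfied with $\delta$ in place of $\sigma_{\min}$.*

Proof:
Write $\sigma=\sigma_{\min}$. In both cases (5.1) follows by integrating $b(\beta)\le\|v\|$, together with $b(\beta)\le\sqrt\beta\|v\|/\sigma$ in the injective case.

Now let $h=x^\delta-x_*$ and $u=\|F(x^\delta)-y\|/\sigma\le6\delta/\sigma$. By (5.2) and (5.4), $\|h\|\le10\|v\|\le r(\sigma^2)/16$. If $\|h\|\le u$ we are done. Otherwise (2.2) and (4.1) with $\alpha=\sigma^2$ give

$$\frac{\|h\|}{\sqrt2}\le\|(AA^*+\sigma^2)^{-1/2}Ah\|\le u+\frac{8\|h\|^2}{r(\sigma^2)}\le u+\frac{\|h\|}2 .$$

Hence $\|h\|\le5u$.

□

## 6 Examples

We give no numerical experiments. The examples show how the assumptions are checked, and constants may now depend on the problem.

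### 6.1 SPECT with unknown attenuation

The application in [22] is the attenuated Radon transform

$$R(f,\mu)(t,\vartheta)=\int_{\mathbb R}f(t\vartheta^\perp+u\vartheta)\exp\Big(-\int_u^\infty\mu(t\vartheta^\perp+u'\vartheta)\,du'\Big)du .$$

Both $f$ and $\mu$ are unknown and are supported in the closed unit disc $\bar\Omega$. Take $E=C(\bar\Omega)^2$, $Y=L^2(\mathbb R\times S^1)$ and $X=H^s(\Omega)^2$ with $s>1$. The corresponding Gaussian field is continuous. The map $R$ is entire on $E_c$ and bounded on bounded sets. So I–II hold for every bounded Borel set $D$ after rescaling.

On bounded sets, $|R'(f,\mu)(h,k)|$ is at most a constant times the Radon transform of $|h|+|k|$. Hence $R'$ is uniformly bounded on $L^2(\Omega)^2$. The embedding $H^s(\Omega)\subset L^2(\Omega)$ has singular values $O(n^{-s/2})$, so we may take $a=s/2$. Theorem 10 gives the optimal rate for almost every pair in $D$, under a small source condition with

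$$\frac1{s+2}<\nu\le\frac12 .$$

Neither injectivity nor a stability estimate for the linearized problem is used.

### 6.2 Impedance tomography

Let the conductivity in the unit disc be $1+x$, where $x$ is piecewise constant on $N$ pixels inside a fixed smaller concentric disc $\Omega'$. Let $D=\{\|x\|_\infty\le1/2\}$. As norms of $E$ and $X$ take four times the maximum norm and four times the Euclidean norm of the pixel values. Let $F(x)\in\ell^2$ be the matrix, in the trigonometric basis, of the difference between the Dirichlet-to-Neumann maps for $1+x$ and for $1$.

By the Lax–Milgram lemma, $F$ is holomorphic on $U$. The entries of $F'(z)h$ are $\int h\,\nabla u_j\cdot\nabla u_k$, where $u_j$ is the potential for the $j$-th boundary datum. As in Mandache [20], comparison with the harmonic extension gives $\|\nabla u_j\|_{L^2(\Omega')}\le Ce^{-cj}$ uniformly on $U$. Keeping the entries with $j,k\le\sqrt n$ yields $\sigma_n\le Ce^{-c\sqrt n}$, and hence $K(\alpha)\le C\ell(\alpha)^2$.

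After rescaling $Y$, Theorem 9 therefore applies to every $x_*\in D_\epsilon$ as soon as

$$\|\bar x-x_*\|\le\frac{c\,\epsilon\,\tau}{m\log^7(1/\delta)},$$

with $c$ independent of $N$. In contrast, the Lipschitz stability constant for such problems grows exponentially in a power of $N$ [23].

### 6.3 An operator without a useful tangential cone condition

Our results do not arise from the tangential cone condition being generic. On $D=[1,2]^N$, $N\ge3$, consider

$$F(x)=(x_1,\ x_2-x_1^2,\ \dots,\ x_N-x_{N-1}^2).$$

For $x\in D$, define $h$ by $h_{j+1}=2x_jh_j$ and $h_{N-1}=t=2^{2-N}$. Then $\|h\|\le5t$ and $0<h_1\le t^2$. Moreover,

$$F'(x)h=(h_1,0,\dots,0),\qquad F(x+h)-F(x)=(h_1,-h_1^2,\dots,-h_{N-1}^2).$$

The linearization error is therefore at least $\|F(x+h)-F(x)\|/\sqrt2$. So the usual tangential cone condition, with constant below $1/2$, fails in an exponentially small ball around *every* point of $D$.

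On the other hand, $\log(e/\sigma_{\min})=O(N)$. Use the maximum norm for $E$, let $x_0$ be the center of $D$, and let $\tau$ be a small multiple of $(\log N)^{-1/2}$. Theorem 12 then gives a radius of convergence of order at least $\epsilon N^{-6}(\log N)^{-1/2}$ at all points of $D_\epsilon$.
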